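# Teaching by Repetition under Deductive Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who makes random errors when checking examples against concepts can profit from seeing an example twice. We ask what happens to the PAC teaching framework of Telle, Håvardstun and Hernández-Orallo when the teacher may repeat examples. For identification with accuracy $q$ we find a sharp threshold. If all error rates are at most $(1-q)/(2-q)$, every target can be taught with any confidence $p<1$. Under any larger bound on the error rates, it is undecidable whether the target can be taught. This holds for all rational $p,q\in(0,1)$, and for one fixed finite concept class, with the learner's error rates as the only input. Teaching for employment, by contrast, is always decidable. We also determine what is gained by accepting a small loss of confidence. The problem becomes computable, and the number of examples needed is doubly exponential in the size of the domain in the worst case.

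## 1 Introduction

Human teachers repeat themselves. The teachers of classical machine teaching do not, since their learner extracts everything from an example the first time it is shown (Goldman and Kearns, 1995). A lesson is therefore a set, and over a finite domain an optimal lesson can be found by exhaustive search.

Telle et al. (2026) introduced a model for learners, such as people and language models, whose consistency checks are unreliable. The check of a concept $c$ on an example $x$ goes wrong with probability $\gamma(c,x)$, and may come out differently on different occasions. Their *prudent learner* guesses a concept that passes the most checks. The teacher wants this guess to have similarity at least $q$ to the target with probability at least $p$. Similarity is measured either for the concept itself (*identification*) or for the learner's fallible use of it (*employment*). In both cases they find a smallest teaching set by searching the subsets of the domain, and show that this is essentially optimal under the Strong Exponential Time Hypothesis.

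For this learner, however, the reason for using sets has disappeared. In the two-concept illustration of Telle et al., the best teaching set contains both examples and succeeds with probability $0.8928$. Showing the more reliable example twice succeeds with probability $0.9^4+4\cdot0.9^3\cdot0.1=0.9477$. So we ask: **if the teacher may repeat examples at will, which learners can be taught?**

One might expect the law of large numbers to reduce this question to a comparison of expected counts. It does so for employment, and for identification when the errors are at most $(1-q)/(2-q)$. Our main result is that immediately above this bound no algorithm answers the question. For instance, there is a finite concept class for which it is undecidable whether a given learner, who errs with probability at most 1% on each check, can be brought to 99% accuracy with 95% confidence.

Teaching has been studied for randomized learners (Balbach and Zeugmann, 2011; Singla et al., 2014) and for noisy concepts (Walsh and Goschin, 2012). Caro (2021) proved that teachability is undecidable for infinite classes given by programs, where the computation is hidden in the class. Our class is finite and fixed.

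The closest technical precedent concerns probabilistic automata. Bell et al. (2013) and Bell (2019) encode the unknowns of a Diophantine equation as letter multiplicities, so that the acceptance probability differs from a cut-point by an exponentially small multiple of a polynomial. We borrow this plan. Rote (2024) obtains undecidability for a fixed automaton. These constructions are free to design states and transitions. Here the learner is prescribed, and consists of independent counters that interact only in one final comparison. The work lies in obtaining an arbitrary polynomial from such counters, and in showing that every unintended lesson fails.

Section 2 fixes the model. Section 3 treats the cases decided by expected counts, and Section 4 proves undecidability above the threshold. Section 5 gives upper and lower bounds on the length of nearly optimal lessons.

## 2 Definitions

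We have a finite example set $X$, a finite class $C\subseteq\{0,1\}^X$, a target $c^*\in C$, and rational error rates $\gamma:C\times X\to[0,1]$. We write $D$ for a common denominator of the error rates.

A **lesson** is a multiset $S:X\to\mathbb N=\{0,1,\dots\}$ of examples labelled by $c^*$, and its size is $|S|=\sum_xS(x)$. The learner checks every concept on every copy of every example. As in the analysis of Telle et al., all checks are independent. A check is a **miss** if it reports an inconsistency, which happens with probability

$$f(c,x)=\begin{cases}\gamma(c,x)&\text{if }c(x)=c^*(x),\\ 1-\gamma(c,x)&\text{otherwise.}\end{cases}$$

Otherwise the check is a **pass**. Let $M_c$ be the number of misses of $c$, with mean $\mu_c(S)=\sum_xS(x)f(c,x)$.

We use the uniform distribution on $X$, for which the two similarity functions are

$$sim(c,c^*)=\frac{|\{x:c(x)=c^*(x)\}|}{|X|},\qquad sim_L(c,c^*)=1-\frac1{|X|}\sum_xf(c,x).$$

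The set $G$ of **good** concepts consists of those with $sim\ge q$ for identification, or $sim_L\ge q$ for employment. The others form the set $B$ of **bad** concepts. We assume that neither set is empty, as teaching is otherwise impossible or trivial.

The prudent learner guesses a concept with fewest misses. Following Telle et al., ties are resolved against the teacher. The success probability and its supremum are thus

$$F(S)=P\Big[\min_{g\in G}M_g<\min_{b\in B}M_b\Big],\qquad p^*=\sup_SF(S).$$

The target is **$(q,p)$-teachable** if $F(S)\ge p$ for some lesson $S$. For each $S$, the value $F(S)$ is a computable rational number.

Note that $F$ is not monotone. Suppose the target and a single bad concept differ on $x_1$, where both have error $0$, and agree on $x_2$, where both have error $0.1$. Then $F(\{x_1\})=1$ and $F(\{x_1,x_2\})=0.91$. (So Theorem 1 of Telle et al. needs a further hypothesis. We do not use it.)

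We use two classical facts.

**Fact 1** (Hoeffding, 1963). If $\mu_{c'}(S)-\mu_c(S)\ge\kappa|S|$ with $\kappa>0$, then $P[M_{c'}\le M_c]\le e^{-\kappa^2|S|}$.

**Fact 2** (Jogdeo and Samuels, 1968). If $Z$ is a sum of independent Bernoulli variables and $t\le\mathbb EZ$ is an integer, then $P[Z\ge t]\ge1/2$.

Fact 2 is usually stated for $t=\mathbb EZ$. The version above follows by lowering the Bernoulli parameters.

## 3 When expected counts decide

Call an instance **separable** if there are $g\in G$ and a lesson $S$ with $\mu_g(S)<\mu_b(S)$ for all $b\in B$. This can be tested with $|G|$ linear programs.

**Theorem 1.** *A separable instance has $p^*=1$. Any other instance has $p^*\le1-2^{-|G|}$. Hence teachability is decidable in polynomial time when $1-2^{-|G|}<p<1$.*

*Proof.* If $S$ witnesses separability, then $F(tS)\to1$ as $t\to\infty$, by Fact 1.

Otherwise, fix any $S$ and let $b$ be a bad concept of least mean. Then $\mu_g\ge\mu_b$ for every good $g$. Fact 2, applied to $M_g+(|S|-M_b)$, gives $P[M_g\ge M_b]\ge1/2$. The functions $t\mapsto P[M_g\ge t]$ are nonnegative and nonincreasing, so Chebyshev's association inequality yields

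$$1-F(S)\ge\mathbb E\prod_{g\in G}P[M_g\ge M_b\mid M_b]\ge\prod_{g\in G}P[M_g\ge M_b]\ge2^{-|G|}.\qquad\square$$

Theorem 5 will show that this bound is tight. In two situations, separability comes for free.

**Theorem 2.** *Suppose that we teach for employment, or that we teach for identification and all errors are at most $(1-q)/(2-q)$. Then the target is $(q,p)$-teachable for every $p<1$, with a lesson of size at most $|X|+D^2|X|^2\ln(|C|/(1-p))$.*

*Proof.* Let $S$ contain every example once. For employment, $\mu_c(S)=|X|(1-sim_L(c,c^*))$, so every good concept has smaller mean than every bad one.

For identification, put $\eta=(1-q)/(2-q)$, so that $\eta=(1-q)(1-\eta)$. A bad concept $b$ differs from $c^*$ on more than $(1-q)|X|$ examples. Hence

$$\mu_b(S)>(1-q)(1-\eta)|X|=\eta|X|\ge\mu_{c^*}(S).$$

In both cases the gap between the means is at least $1/D$. Fact 1 gives $1-F(tS)\le|C|\exp(-|tS|/(D|X|)^2)$, and the bound follows. $\square$

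## 4 Undecidability above the threshold

We now show that any relaxation of the error bound in Theorem 2 makes identification undecidable.

**Theorem 3.** *Let $p,q\in(0,1)$ be rational and let $\eta>(1-q)/(2-q)$. There are a finite set $X$, a class $C\subseteq\{0,1\}^X$ and a target $c^*$ for which the following problem is undecidable: given rational errors $\gamma:C\times X\to[0,\eta]$, is $c^*$ $(q,p)$-teachable for identification?*

*Moreover, on teachable inputs, no computable function of the input length bounds the size of a smallest successful lesson.*

The class has three kinds of concepts.

- The *core* alone allows success probability exactly $p$, and no more.
- The *probes* change this probability, to first order, by a tiny multiple of a prescribed polynomial in the multiplicities.
- The *guards* punish short lessons and outweigh the higher-order effects of the probes.

There are also three kinds of examples: *control* examples $x_1,\dots,x_J$, *data* examples in pairs $(z_v,z'_v)$ for $1\le v\le r$, and *padding* examples. For a lesson $S$, let $s$ be its restriction to the control and padding examples. Let $s^*$ consist of one copy of each control example and no padding.

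By lowering $\eta$ we may assume that it is rational and below $1/2$. Since $(1-q)(1-\eta)<\eta$, we can fix rationals with

$$1-q<\theta<1,\qquad\theta(1-\eta)<\psi<\varphi<\eta,\qquad\chi=(\varphi+\eta)/2.$$

We describe concepts by their miss probabilities, which will all lie in $[0,\eta]\cup[1-\eta,1]$. The target is identically $0$, and $c(x)=1$ exactly when $f(c,x)\ge1-\eta$. This determines both the concepts and errors that are at most $\eta$.

We declare each concept good or bad when introducing it. The padding is constructed last and makes these declarations true. Until then we use only that, on every padding example:

- **(P1)** each good concept has miss probability at least $\varphi$;
- **(P2)** each bad concept has miss probability at most $1-\eta$;
- **(P3)** the bad core concepts have average miss probability at most $\psi$.

### 4.1 The core

Core concepts never miss on data examples. Let $U$ and $V$ be the least numbers of misses among the good and the bad core concepts, respectively, and put $F_0(s)=P[U<V]$.

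**Lemma 1.** *There are $J\ge5$ with $\theta J\in\mathbb N$, a number $\Delta>0$, and core concepts with rational miss probabilities on the control examples, such that for every padding satisfying (P1)–(P3),*

$$F_0(s^*)=p\qquad\text{and}\qquad F_0(s)\le p-\Delta\quad\text{for all }s\ne s^*.$$

*Proof.* Put $n=\lceil(1-\chi)^{-J}\rceil$. As $J\to\infty$ we have $n(1-\eta)^J\to0$ and $n(1-\varphi)^J\to\infty$. So we can take $J\ge\max(5,2/\psi)$ with $\theta J\in\mathbb N$ such that $e^2J(1-\varphi)^J\le1-\varphi$ and

$$p_-:=1-\big(1-(1-\eta)^J\big)^n<p<1-\big(1-(1-\varphi)^J\big)^n.$$

There are $n$ good core concepts, one of which is the target. Their miss probabilities on the control examples form a point of the box $[\varphi,\eta]^{nJ}$, to be chosen below.

For each $j\le J$ there are $L$ bad core concepts *of type $j$*, where $L$ is also chosen below. They have miss probability $1$ on $x_j$ and $\psi/2$ on the other control examples. Since $1/J+\psi/2\le\psi$, properties (P1) and (P3) hold on control examples too.

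*An idealized core.* Let $k=k(s)=\min_js(x_j)$, and note that always $V\ge k$. We first study $F_\infty(s)=P[U<k]$. For a good core concept $g$ let $\rho_g=\prod_j(1-f(g,x_j))$, so that $F_\infty(s^*)=1-\prod_g(1-\rho_g)$. We claim that

$$P[M_g<k]\le(1-\varphi)\rho_g\qquad\text{for }s\ne s^*.$$

This is trivial for $k=0$. For $k=1$, the concept must pass all of $s^*$ and at least one further check. For $k\ge2$, Markov's inequality and $f(g,x_j)\le1/2$ give

$$P[M_g\le k-1]\le J^{k-1}\,\mathbb E\big[J^{-M_g}\big]\le J^{k-1}\big(\rho_g(1+1/J)^J\big)^k\le e\rho_g(eJ\rho_g)^{k-1}.$$

By the choice of $J$, this is at most $e^2J\rho_g^2\le(1-\varphi)\rho_g$, proving the claim.

By the claim and compactness of the box, there is $\Delta>0$, independent of the padding, such that throughout the box

$$F_\infty(s)\le F_\infty(s^*)-2\Delta\qquad\text{for }s\ne s^*.\tag{1}$$

We may assume that $\Delta<\min(p/2,\,p-p_-)$.

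*Long lessons.* By (P3), some bad core concept has mean at most $\psi|s|$, whereas every good one has mean at least $\varphi|s|$. By Fact 1,

$$F_0(s)\le n\,e^{-(\varphi-\psi)^2|s|}.\tag{2}$$

Fix $s_0>J$ such that the right side is at most $p/2$ whenever $|s|\ge s_0$.

*Short lessons.* Let $|s|<s_0$ and choose $j$ with $s(x_j)=k$. A concept of type $j$ passes each check on an example other than $x_j$ with probability at least $\eta$. Hence $P[V\ne k]\le(1-\eta^{s_0})^L$. Choose $L$ so that this is at most $\Delta$. Then

$$F_\infty(s)\le F_0(s)\le F_\infty(s)+\Delta\qquad\text{for }|s|<s_0.\tag{3}$$

*Reaching $p$ exactly.* By (3), $F_0(s^*)>p$ at the corner $(\varphi,\dots,\varphi)$ of the box, and $F_0(s^*)<p$ at the corner $(\eta,\dots,\eta)$. Move from one corner to the other, changing one coordinate at a time. Along each edge $F_0(s^*)$ is affine with rational coefficients, so it equals $p$ at some rational point. We choose that point. The bound for $s\ne s^*$ now follows from (1) and (3) if $|s|<s_0$, and from (2) otherwise. $\square$

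### 4.2 Polynomials from miss counts

The data examples carry the unknowns of a Diophantine equation. Given a lesson $S$, put

$$y_v=\min\big(S(z_v),S(z'_v)\big),\qquad Y=\sum_vy_v,\qquad d=\sum_v|S(z_v)-S(z'_v)|.$$

The lesson contains $N=2Y+d$ data examples. It is **balanced** if $d=0$.

A **row** $\sigma$ assigns a pass probability to each data example, and $W_\sigma$ denotes the resulting number of misses on data examples. A **side** $\omega$ is a choice of one example from each pair. For a rational $\delta\in(0,\eta/5]$, let $\Sigma$ consist of the following rows.

- For each $t\in\{1,\dots,5\}^r$, row $t$ passes $z_v$ with probability $\delta t_v$, and $z'_v$ with probability $\delta/t_v$.
- For each side $\omega$, row $\omega$ passes the examples of $\omega$ with probability $\delta^2$, and the others with probability $1$.

In every row the two pass probabilities of a pair are at least $\delta^2$ and have product $\delta^2$. Consider only $y_v$ copies of each member of pair $v$, and take a union bound over the set of missed checks. This gives, for every $k\in\mathbb N$,

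$$P[W_\sigma\le k]\le\pi_k(Y):=(2Y+1)^k\,\delta^{2Y-2k}.\tag{4}$$

For weights $\lambda\in\mathbb Q^{\Sigma\times\{0,\dots,4\}}$ define

$$E_\lambda(S)=\sum_{\sigma\in\Sigma}\sum_{j=0}^4\lambda_{\sigma,j}\,P[W_\sigma=j].$$

The next lemma says that such sums express polynomials on balanced lessons, and offer nothing to a teacher who unbalances them. The reason for the second property is that surplus copies damage every row $t$, while one of the rows $\omega$ does not notice them.

**Lemma 2.** *For every $r$ there are $\delta$ and a rational affine map $\Phi\mapsto\lambda(\Phi)$, defined on the polynomials $\Phi\in\mathbb Q[y_1,\dots,y_r]$ of degree at most $4$, such that whenever the coefficients of $\Phi$ are sufficiently small:*

1. *$E_{\lambda(\Phi)}(S)=\delta^{2Y}\Phi(y)$ for all $S$ with $d=0$;*
2. *$E_{\lambda(\Phi)}(S)\le0$ for all $S$ with $d\ge1$ and $Y\ge4$.*

*Proof.* The probability generating function of $W_t$, evaluated at $\delta\zeta$, is

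$$\sum_j\delta^jP[W_t=j]\,\zeta^j=\delta^N\prod_vt_v^{S(z_v)-S(z'_v)}\big(1+(t_v^{-1}-\delta)\zeta\big)^{S(z_v)}\big(1+(t_v-\delta)\zeta\big)^{S(z'_v)}.\tag{5}$$

On balanced lessons we therefore have $\delta^jP[W_t=j]=\delta^{2Y}Q^\delta_{t,j}(y)$, where $Q^\delta_{t,j}$ is a rational polynomial in $y$ and $\delta$. It has degree $j$ in $y$, with leading form

$$\frac1{j!}\Big(\sum_v(t_v+t_v^{-1}-2\delta)\,y_v\Big)^j.$$

At $\delta=0$ and for $j\le4$, these leading forms span all forms of degree $j$. Indeed, apply a linear functional that annihilates them to $(\sum_vw_vy_v)^j$. The result is a polynomial in $w$ of degree at most $4$ that vanishes on a grid with five values in each coordinate. So it is zero, and hence so is the functional.

It follows that some subfamily of the $Q^0_{t,j}$ with $j\le4$ is a basis of the polynomials of degree at most $4$. By continuity, for all small $\delta$ the corresponding $Q^\delta_{t,j}$ still form a basis, in which the coordinates of $2^r\binom Y4$ have $\ell_1$-norm at most $A-1$. Here $A$ is a constant independent of $\delta$. Fix such a $\delta$ with

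$$405\cdot20^4A\,\delta\le1.$$

Now expand

$$\Phi(y)+2^r\binom Y4=\sum_{t,j}\kappa_{t,j}\,Q^\delta_{t,j}(y)$$

in this basis. If $\Phi$ has small coefficients, then $\sum|\kappa_{t,j}|\le A$. Set $\lambda_{t,j}=\delta^j\kappa_{t,j}$ and $\lambda_{\omega,4}=-\delta^8/(1-\delta^2)^4$, and let all other weights be zero.

If $S$ has $N_\omega$ examples on side $\omega$, then row $\omega$ contributes exactly $-\binom{N_\omega}4\delta^{2N_\omega}$ to $E_\lambda(S)$. On a balanced lesson all $2^r$ sides have $N_\omega=Y$, which proves the first assertion.

For the second, every side contributes at most $0$, and some side has $N_\omega=Y$. That side contributes at most $-(Y/4)^4\delta^{2Y}$. By (5) and $N\le(2+d)Y\le3^dY$, we have for $j\le4$

$$\delta^jP[W_t=j]\le\delta^N5^d(5N)^4\le\delta^{2Y}(405\,\delta)^d(5Y)^4.$$

So the rows $t$ together contribute at most $405A\delta\,(5Y)^4\delta^{2Y}\le(Y/4)^4\delta^{2Y}$. $\square$

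### 4.3 The probes

We next realize the signed weights $\lambda$ by concepts. A **probe** is declared either good or bad. It has a row $\sigma\in\Sigma$, a *level* $i\in\{0,\dots,4\}$, and a rational *tuning* $\tau$ with $|\tau|\le(\eta-\varphi)/2$.

On data examples the probe follows $\sigma$. Its miss probability is $1$ on $x_1,\dots,x_{J-1-i}$, it is $\chi+\tau$ on $x_J$, and it is $\chi$ on the remaining $i$ control examples. As $\chi+\tau\in[\varphi,\eta]$, the tuning changes an error rate without changing the concept.

Let $F_1(S)$ be the success probability for the class consisting of the core and the probes.

**Lemma 3.** *For every rational $\lambda^0$ there are an integer $\Lambda\ge1$ and a family of $h$ probes, fixed except for their tunings, with the following property. For every rational $\lambda$ sufficiently close to $\lambda^0$, one can compute tunings such that all lessons with $s=s^*$ satisfy*

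$$\big|F_1(S)-p-\Lambda E_\lambda(S)\big|\le(h+1)h^2\,\pi_4(Y)^2.$$

*Proof.* Since $s=s^*$, we have $U,V\le J$. Let $Z_c$ and $W_c$ be the numbers of misses of probe $c$ on control and data examples, respectively. Adding only $c$ to the core changes the success probability by $\sum_ja_c(j)P[W_c=j]$, where

$$a_c(j)=\begin{cases}\phantom{-}P[Z_c+j<V\le U]&\text{if $c$ is good,}\\-P[Z_c+j\le U<V]&\text{if $c$ is bad.}\end{cases}$$

For a probe of level $i$ we have $Z_c\ge J-1-i$. Hence $a_c(j)=0$ for $j>i$, and

$$a_c(i)=(1-\chi)^i(1-\chi-\tau)\,P[V=J]\cdot\begin{cases}\phantom{-}P[U=J]&\text{if $c$ is good,}\\-P[U=J-1]&\text{if $c$ is bad.}\end{cases}\tag{6}$$

All probabilities in (6) are positive. We regard $a_c$ as a vector in $\mathbb Q^5$.

At $\tau=0$ there are ten such vectors. For each $i$, two of them have their last nonzero entry at position $i$, and these entries have opposite signs. By eliminating coordinates from $4$ down to $0$, every vector of $\mathbb Q^5$ can be written as a nonnegative rational combination of the ten. Applying this to $\lambda^0_\sigma$ minus the sum of the ten, we write $\lambda^0_\sigma$ as a combination with strictly positive coefficients. Clearing denominators gives $\Lambda$ and a family of probes, containing every kind at least once, with

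$$\sum_{c\text{ with row }\sigma}a_c=\Lambda\lambda^0_\sigma\qquad\text{for every }\sigma.$$

For each row, select one good probe of each level. Each $a_c$ is affine in its tuning, and by (6) the five derivatives form a triangular basis of $\mathbb Q^5$. So for $\lambda$ near $\lambda^0$, solving a linear system gives admissible tunings that change the sums to $\Lambda\lambda_\sigma$. The effects of the individual probes then add up to $\Lambda E_\lambda(S)$.

It remains to compare this sum with the joint effect. Call a probe *active* if $W_c\le4$. An inactive probe has at least $J\ge V$ misses, so deleting it never changes the outcome. If at most one probe is active, the joint change in the indicator of success therefore equals the sum of the individual changes. Otherwise the two differ by at most $h+1$. By independence and (4), two or more probes are active with probability at most $h^2\pi_4(Y)^2$. $\square$

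### 4.4 The reduction

*Proof of Theorem 3.* By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set is Diophantine (Matiyasevich, 1993). Introducing unknowns for intermediate products and summing squares, we obtain a fixed nonnegative integer polynomial $R$ of degree at most $4$ such that

$$\text{machine }u\text{ halts}\iff R(u,y_1,\dots,y_{r-1})=0\text{ for some }y_1,\dots,y_{r-1}\in\mathbb N.$$

Take the core from Lemma 1, the rows from Lemma 2, and the probes from Lemma 3 with $\lambda^0=\lambda(0)$. Given $u$, let

$$\Phi_u(y_1,\dots,y_r)=\varepsilon_u\big(1-R(u,y_1,\dots,y_{r-1})\big).$$

Here $\varepsilon_u>0$ is a rational, computed from $u$, that brings the coefficients below the fixed bound required by Lemmas 2 and 3. Tune the probes for $\lambda=\lambda(\Phi_u)$. Nothing else will depend on $u$. Note that $\Phi_u$ takes a positive value on $\mathbb N^r$ if and only if $u$ halts, and that it does not involve $y_r$.

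**Guards.** For each side $\omega$, add $K$ bad concepts that pass the examples of $\omega$ with probability $\delta^3$, and never miss on other data examples or on control examples. To define $K$, choose $s_1>J$, then $Y_0\ge4$, and then $K\ge1$, such that

$$|G|\,e^{-(\varphi-\psi)^2s_1}<p,\tag{7}$$

$$h\,\pi_{s_1}(Y)<\Delta\quad\text{and}\quad(h+1)h^2\pi_4(Y)^2\le p\,\delta^{3Y}\qquad\text{for all }Y\ge Y_0,\tag{8}$$

$$\big(1-\eta^{s_1}\delta^{3Y_0}\big)^K<p.\tag{9}$$

There is no circularity, since guards do not change $G$. Condition (8) can be met because $\pi_{s_1}(Y)\to0$ and $\pi_4(Y)^2=O(Y^8\delta^{4Y})$.

**Padding.** For each $c\ne c^*$, add an example on which $c$ has miss probability $1-\eta$, the other good concepts have $\eta$, and the other bad concepts have $0$. This makes all concepts distinct.

Then add $J$ cyclically ordered groups of $T$ examples each, on which all good concepts have miss probability $\eta$. A bad core concept of type $j$ has miss probability $1-\eta$ on the $\theta J$ consecutive groups starting at group $j$, and $0$ on the rest. On these groups, all other bad concepts behave like type $1$.

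Properties (P1) and (P2) are immediate. Property (P3) holds because $1/J\le\psi$ and $\theta(1-\eta)\le\psi$. As $T\to\infty$, similarity to the target tends to $1$ for the concepts declared good, and to $1-\theta<q$ for those declared bad. Fix $T$ so large that all declarations are correct. This completes $X$ and $C$.

**If $u$ halts, the target is teachable.** Fix a zero $(y_1,\dots,y_{r-1})$ of $R(u,\cdot)$. Consider the balanced lessons with these multiplicities and $s=s^*$, and let $y_r\to\infty$. Since $V\le J$, a guard can affect the outcome only if it has fewer than $J$ misses. This has probability $O(Y^J\delta^{3Y})$. By Lemmas 2 and 3,

$$F(S)\ge p+\Lambda\varepsilon_u\delta^{2Y}-O(Y^8\delta^{4Y})-O(Y^J\delta^{3Y}),$$

which exceeds $p$ for large $y_r$.

**If $u$ does not halt, every lesson has $F(S)<p$.** Let $H$ be the event that every guard has at least one miss. Success requires both $H$ and success in the class without guards. These events are independent, so

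$$F(S)\le F_1(S)\,P[H].$$

Recall that some side contains exactly $Y$ examples of $S$. We distinguish four cases.

1. *$|s|\ge s_1$.* Every good concept has miss probability at least $\varphi$ on control and padding examples, and data examples add no misses to the core. So the argument for (2) applies to all of $G$, and (7) gives $F(S)<p$.

2. *$|s|<s_1$ and $Y<Y_0$.* By (P2), each of the $K$ guards of a side with $Y$ examples has no misses with probability at least $\eta^{s_1}\delta^{3Y_0}$. So $P[H]<p$ by (9).

3. *$|s|<s_1$, $Y\ge Y_0$ and $s\ne s^*$.* Success requires that $U<V$, or that some good probe has fewer than $V\le|s|$ misses. By Lemma 1, (4) and (8),
$$F(S)\le p-\Delta+h\,\pi_{s_1}(Y)<p.$$

4. *$Y\ge Y_0$ and $s=s^*$.* Since $\Phi_u\le0$ on $\mathbb N^r$, Lemma 2 gives $E_\lambda(S)\le0$, whether or not $S$ is balanced. By Lemma 3 and (8), $F_1(S)\le p(1+\delta^{3Y})$. Also $P[H]\le1-\delta^{3Y}$. Hence $F(S)\le p(1-\delta^{6Y})<p$.

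This reduces the halting problem to teachability. Finally, a computable bound on the size of a smallest successful lesson would let us decide teachability by exhaustive search. $\square$

## 5 Teaching with nearly optimal confidence

The proof of Theorem 3 relies on very small differences in probability. We now show that this is unavoidable, and determine how long a lesson must be to come within $\varepsilon$ of $p^*$. Throughout this section $m=|X|$.

### 5.1 An upper bound

We shorten a lesson while preserving the relative sizes of its variances and squared differences of means. Given a family of linear forms, a **ratio** is an expression $|\ell_1\ell_2|/|\ell_3\ell_4|$ in which each factor is one of the forms or the constant $1$.

**Lemma 4.** *Consider a family of linear forms on $\mathbb R^m$ that includes the coordinates and has coefficients in $[-1,1]\cap\frac1{D_0}\mathbb Z$, for a positive integer $D_0$. For every $S\in\mathbb N^m$ and $T\ge2$ there is $S'\in\mathbb N^m$ with $|S'|\le(D_0T)^{2^{O(m)}}$ such that:*

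1. *every form has the same sign ($+$, $-$ or $0$) at $S$ and $S'$;*
2. *every ratio defined at $S$ either exceeds $T$ at both points or changes by less than $1/T$.*

*Proof.* For each form $\ell$, impose $\ell\ge0$, $\ell\le0$ or $\ell=0$, according to its sign at $S$. This defines a cone inside the nonnegative orthant. By Cramer's rule, its extreme rays are spanned by integer vectors with entries at most $(mD_0)^m$. By Carathéodory's theorem, $S$ is a nonnegative combination of at most $m$ of them. Collecting the fractional parts in one integer vector $u_0$ of the cone, we obtain

$$S=\sum_{j=0}^{m'}k_ju_j,\qquad m'\le m,$$

with positive integers $k_j$ and $k_0=1$.

For any positive integers $k'_j$ with $k'_0=1$, the point $S'=\sum_jk'_ju_j$ satisfies the first assertion, and $|\ell(S')|=\sum_jk'_j|\ell(u_j)|$. Thus the numerator and denominator of a ratio are combinations of the monomials $k_ik_j$. Their nonzero coefficients are at least $D_0^{-2}$, and sum to at most $A=(2mD_0)^{O(m)}$.

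Let $\Theta\ge2$ and $w_j=\ln k_j$. We set up a linear system for $w'$, with $w'_0=0$. For each expression $\mathcal L(w)=w_i+w_j-w_{i'}-w_{j'}$, require

$$\mathcal L(w')=\mathcal L(w)\ \text{ if }|\mathcal L(w)|\le\ln\Theta,\qquad\mathcal L(w')\ge\ln\Theta\ \text{ if }\mathcal L(w)>\ln\Theta.$$

The system is satisfied by $w$. For each $j$ it forces $w'_j=w_j$ or $w'_j\ge\ln\Theta$, so its solution set lies in the nonnegative orthant and has a vertex $w'$. The coefficient rows are integral with $\ell_1$-norm at most $4$, so Cramer's rule gives $w'_j\le m4^m\ln\Theta$. Put $k'_j=\lceil e^{w'_j}\rceil$, which is within a factor $1+1/\Theta$ of $e^{w'_j}$.

Fix a ratio $\varrho$. Among the monomials occurring in it, take one that is largest at $k$, and divide the numerator and denominator by it. Each resulting quotient of monomials lies in $[0,1]$ at $k$. It changes by $O(1/\Theta)$ on passing to $k'$, since it is either preserved up to a factor $1+O(1/\Theta)$ or is $O(1/\Theta)$ at both points.

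The normalized numerator and denominator therefore change by $O(A/\Theta)$, and their sum is at least $D_0^{-2}$. So $1/(1+\varrho)$ changes by $O(AD_0^2/\Theta)$. Choose $\Theta=O(AD_0^2T^3)$ to make this change smaller than $1/(2T(1+T)^2)$. If one of the two values $\varrho,\varrho'$ is at most $T$, then $(1+\varrho)(1+\varrho')\le2(1+T)^2$, and hence $|\varrho-\varrho'|<1/T$.

Finally, $|S'|\le(2mD_0)^{O(m)}\,\Theta^{m4^m}=(D_0T)^{2^{O(m)}}$. $\square$

We combine this with the Berry–Esseen theorem and its $L^1$ version (see Goldstein, 2010). They state that a sum of independent Bernoulli variables with variance $v>0$ is, after standardization, within $O(v^{-1/2})$ of a standard normal in both Kolmogorov and Wasserstein distance.

**Theorem 4.** *For every instance, lesson $S$ and $\varepsilon\in(0,1)$, there is a lesson $S'$ with*

$$|F(S')-F(S)|\le\varepsilon\qquad\text{and}\qquad|S'|\le(D|C|/\varepsilon)^{2^{O(m)}}.$$

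*In particular, a lesson with success probability at least $p^*-\varepsilon$ is computable.*

*Proof.* Let $v_c(S)=\sum_xS(x)f(c,x)(1-f(c,x))$ be the variance of $M_c$, and let $\beta\in(0,1/2]$. Apply Lemma 4 with $D_0=D^2$ and $T=D^2/\beta^2$ to the coordinates and all the forms $v_c$, $v_g+v_b$ and $\mu_g-\mu_b$. Primes refer to $S'$. Put $Z_c=(M_c-\mu_c)/\sqrt{v_c}$, or $Z_c=0$ if $v_c=0$.

Call $c$ *calm* if $v_c\le\beta^{-2}$. For a calm concept, every $x$ with $0<f(c,x)<1$ has $S(x)\le T$, and hence $S'(x)=S(x)$. So we can couple the two lessons with $M_c-\mu_c=M'_c-\mu'_c$. For any other concept, $v_c$ and $v'_c$ are both at least $\beta^{-2}-1$. The Wasserstein bound then gives a coupling with $\mathbb E|Z_c-Z'_c|=O(\beta)$. Use these couplings independently for the different concepts.

Fix $g\in G$ and $b\in B$. We show that $M_g-M_b$ and $M'_g-M'_b$ differ in sign with probability $O(\sqrt\beta)$.

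Suppose first that both concepts are calm. The two centered differences coincide and have variance at most $2\beta^{-2}$. The mean $\mu_g-\mu_b$ is a multiple of $1/D$. So it is either unchanged, or keeps its sign and exceeds $\beta^{-2}$ in absolute value for both lessons. By Chebyshev's inequality, the signs differ with probability at most $2\beta^2$.

Otherwise $v=v_g+v_b>\beta^{-2}$. Write

$$\Xi=\frac{M_g-M_b}{\sqrt v}=\frac{\mu_g-\mu_b}{\sqrt v}+\sqrt{\frac{v_g}v}\,Z_g-\sqrt{\frac{v_b}v}\,Z_b.$$

The squares of the three coefficients are ratios. If the first square exceeds $T$ for both lessons, Chebyshev's inequality again gives the bound $2\beta^2$. If not, each coefficient changes by at most $\beta$, so $\mathbb E|\Xi-\Xi'|=O(\beta)$. The Kolmogorov bound and Markov's inequality then show that the signs differ with probability at most

$$P\big[|\Xi|\le\sqrt\beta\big]+P\big[|\Xi-\Xi'|\ge\sqrt\beta\big]=O(\sqrt\beta).$$

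These signs determine success, so $|F(S)-F(S')|=O(|C|^2\sqrt\beta)$. Take $\beta$ to be a small constant times $\varepsilon^2/|C|^4$. The last assertion follows by searching all lessons up to the stated size. $\square$

### 5.2 A lower bound

The exponent in Theorem 4 must be $2^{\Omega(m)}$, even for small classes with a single nonzero error rate.

**Theorem 5.** *For every $h\ge3$ there is an identification instance with $|X|=3h$, $|C|=3h+4$, $|G|=h+1$ and errors in $\{0,1/3\}$, such that $p^*=1-2^{-|G|}$ and every lesson with $F(S)\ge p^*-2^{-h}/10$ has size at least $2^{2^{h-3}}$.*

*Proof.* The examples form $h$ triples $(x_{i1},x_{i2},x_{i3})$, and we view concepts as subsets of $X$.

- The target is empty and has error $1/3$ everywhere.
- For $i\le h$, the concept $g_i=\{x_{j1}:j\ne i\}$ has error $1/3$ on triple $i$ and, if $i<h$, on $x_{i+1,2}$ and $x_{i+1,3}$. Its other errors are $0$.
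- There are $2h+3$ error-free concepts, each containing one example from every triple. They take the first example in all but at most one triple, or the second example throughout, or the third throughout.

With $q=1-(h-1)/(3h)$, the bad concepts are exactly the error-free ones.

Given $S$, let $y_i$ be the least multiplicity in triple $i$, and put $y_{h+1}=0$. The least number $V$ of misses of a bad concept is deterministic, and satisfies

$$V\le|S|/3,\qquad V\le y_i+\sum_{j\ne i}S(x_{j1})\quad\text{for all }i.$$

Writing $w_g=P[M_g<V]$, we have $1-F(S)=\prod_{g\in G}(1-w_g)$. The first inequality and Fact 2 give $w_{c^*}\le1/2$. The second inequality and Fact 2 give

$$w_{g_i}\le P\big[\mathrm{Bin}(3y_i+2y_{i+1},1/3)\le y_i-1\big]\le1/2.\tag{10}$$

Hence $p^*\le1-2^{-h-1}$. For equality, show each example of triple $i$ exactly $y_i$ times, with $y_h\to\infty$ and $y_i/y_{i+1}^2\to\infty$ for $i<h$. By the central limit theorem, every $w_g$ tends to $1/2$.

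Now suppose that $F(S)\ge p^*-2^{-h}/10$, that is, $1-F(S)\le\frac35\,2^{-h}$. Then every $w_g$ is at least $2/5$. The binomial in (10) has variance $v=\frac29(3y_i+2y_{i+1})$, and must fall at least $t=\frac23y_{i+1}+1$ below its mean. Cantelli's inequality gives $v/(v+t^2)\ge2/5$, which rearranges to

$$y_i\ge\tfrac49y_{i+1}^2+\tfrac23y_{i+1}+1.$$

Thus $y_h\ge1$, $y_{h-1}\ge3$ and $y_{h-2}\ge7$. Since $\frac49y_i\ge(\frac49y_{i+1})^2$ and $\frac49y_{h-2}>2$, we conclude that $|S|\ge y_1\ge2^{2^{h-3}}$. $\square$

## 6 Conclusion

Allowing repetition separates the two goals of PAC teaching. For employment, it suffices to cycle through the domain. For identification, this works up to error $(1-q)/(2-q)$, and beyond that bound teachability is undecidable for a fixed finite class. A teacher who gives up a little confidence can always compute a lesson, but may need doubly exponentially many examples.

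Our reduction uses several good concepts and some error-free checks. We do not know whether teachability is decidable when the target is the only good concept and $p\le1/2$, or when every error rate lies strictly between $0$ and $1$.
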